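# A short proof of the stability of strictly consistent labelings under two continuous-time relaxation processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Torsello and Pelillo proved that, for non-negative and possibly asymmetric compatibilities, strictly consistent labelings are asymptotically stable under two continuous-time relaxation labeling processes. Their proof computes the spectra of two Jacobians. It covers all small perturbations, including those which leave the space of labelings. We prove the theorem at the same strength, with no Jacobian, no stability theorem and no invariance lemma. The normalization error of each object is treated as the weight of an extra label with zero support. Every coordinate of the perturbation then obeys a scalar equation with a negative growth rate, and one integration gives exponential convergence for both processes. We assume at least two labels, and supports that are continuous near the space of labelings and non-negative on it. For perturbations within that space, the proof reduces to a known argument of evolutionary game theory.

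*Keywords:* Relaxation labeling; Replicator equations; Strict consistency; Asymptotic stability

## 1. Introduction

Relaxation labeling uses context to resolve ambiguities in the assignment of labels to objects [1]. Hummel and Zucker [2] described its desired outcomes through the notion of consistency, and a basic test of any relaxation scheme is whether strictly consistent labelings attract nearby states. For the classical discrete-time scheme this was established by Pelillo [3].

Torsello and Pelillo [4] considered two schemes in continuous time. Their main result [4, Theorem 4.4] is that strictly consistent labelings are asymptotically stable for both, with non-negative compatibilities and no symmetry assumption. For $n$ objects and $m$ labels, their proof gives stability in all of $\mathbb R^{nm}$, so the perturbed weights need not be non-negative or sum to one. We take this as the statement to be proved. It is the form needed when the weights are subject to noise or rounding, and it implies stability within the space of labelings.

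The two schemes are multi-population replicator equations, and strictly consistent labelings are strict Nash equilibria. Earlier proofs of their stability are of two kinds.

The first kind uses linearization. This is the method of Ref. [4], and of Zern et al. [5, Corollary 1] for assignment flows. All the proofs known to us that allow arbitrary perturbations are of this kind.

The second kind works on the simplex, or a product of simplices, after showing that this set is invariant. One can use a Liapunov function, as in Hofbauer et al. [6] and Sandholm [7]. More simply, one can observe that unused strategies have negative growth rates near a strict equilibrium; see Ritzberger and Weibull [8] and Weibull [9, Chapter 5]. This is the argument closest to ours. Dal Bó and Pujals [10, Section 3] take the weights of the unused strategies as coordinates on the simplex, and Hirota [11] has recently obtained explicit regions of convergence from ratios of weights.

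In this paper we show that, for non-negative continuous supports and $m\ge2$, the growth-rate observation proves the whole theorem by itself once a *null label* is added. The weight of this label is the normalization error and its support is zero. It therefore loses to the correct label just as every incorrect label does, and the constraints need no separate treatment.

The ingredients are not new. Besides the growth-rate observation, we use the equation for the sum of the weights, which is the textbook way of checking that the simplex is invariant. A strategy with zero payoff also appears in the passage from Lotka–Volterra to replicator equations. For both, see Ref. [12, Chapter 7]. Our contribution is to combine them so that neither linearization nor invariance is needed. If only perturbations within the space of labelings are considered, the gain over Refs. [8,9] is small: we save the invariance step and claim nothing more.

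Section 2 recalls strict consistency, and Section 3 introduces the models and the null label. Section 4 proves the theorem and compares the proof with earlier ones. Section 5 treats the Euler discretization, and Section 6 concludes.

## 2. Strict consistency and its properties

There are $n$ objects, indexed by $i$, and a set of labels $\Lambda=\{1,\dots,m\}$ with $m\ge2$. (For $m=1$ there is only one labeling.) A vector $p\in\mathbb R^{nm}$ gives weight $p_i(\lambda)$ to label $\lambda$ at object $i$. The space of labelings is

$$
K=\Big\{p\in\mathbb R^{nm}:\ p_i(\lambda)\ge0,\ \ \sum_{\lambda\in\Lambda}p_i(\lambda)=1\ \text{ for all } i\Big\}.
$$

Given compatibility coefficients $r_{ij}(\lambda,\mu)\ge0$, not necessarily symmetric, the support of $\lambda$ at $i$ is

$$
q_i(\lambda;p)=\sum_{j=1}^n\sum_{\mu\in\Lambda}r_{ij}(\lambda,\mu)\,p_j(\mu).
$$

We shall not use this formula. Throughout the paper, $q$ may be any function that is **continuous on an open set containing $K$ and non-negative on $K$**.

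A labeling $p^*\in K$ is *strictly consistent* if, for every $i$ and every probability vector $v\ne p_i^*$ on $\Lambda$,

$$
\sum_{\lambda\in\Lambda}p^*_i(\lambda)\,q_i(\lambda;p^*)>\sum_{\lambda\in\Lambda}v(\lambda)\,q_i(\lambda;p^*). \tag{1}
$$

The following consequence is standard.

**Proposition 2.1.** *Let $p^*$ be strictly consistent. Then each $p_i^*$ is the unit vector of a label $\lambda(i)$, and*

$$
q_i(\lambda(i);p^*)>q_i(\lambda;p^*)\ge0\qquad\text{for all }\lambda\in\Lambda\setminus\{\lambda(i)\}. \tag{2}
$$

**Proof.** Let $v$ be the unit vector of any label maximizing $q_i(\,\cdot\,;p^*)$. Inequality (1) fails for this $v$, so $v=p_i^*$. In particular, the maximizer is unique. ∎

## 3. Continuous-time relaxation with a null label

Write $\bar q_i(p)=\sum_{\lambda\in\Lambda}p_i(\lambda)\,q_i(\lambda;p)$. The two processes of Ref. [4] are

$$
\frac{d}{dt}p_i(\lambda)=p_i(\lambda)\,g_i(\lambda;p),\qquad
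g_i(\lambda;p)=\frac{q_i(\lambda;p)-\bar q_i(p)}{s_i(p)}. \tag{3}
$$

The *standard model* [4, Eq. (5)] has $s_i=1$, and the *normalized model* [4, Eq. (6)] has $s_i=\bar q_i$. We consider (3) on the open subset of $\mathbb R^{nm}$ where $q$ is defined and no $s_i$ vanishes. The state at time $t$ is denoted by $p^t$.

Now adjoin a *null label* $\varnothing$, put $\Lambda^+=\Lambda\cup\{\varnothing\}$, and define

$$
p_i(\varnothing)=1-\sum_{\lambda\in\Lambda}p_i(\lambda),\qquad q_i(\varnothing;p)=0 .
$$

Define $g_i(\varnothing;p)$ by the formula in (3). This is only notation and does not alter the dynamics. Weights may have either sign.

**Lemma 3.1.** *Along every trajectory, Eq. (3) also holds for $\lambda=\varnothing$.*

**Proof.** Summing (3) over $\Lambda$ gives

$$
\frac{d}{dt}p_i(\varnothing)=-\sum_{\lambda\in\Lambda}p_i(\lambda)\,g_i(\lambda;p)
=-\frac{\bar q_i-(1-p_i(\varnothing))\,\bar q_i}{s_i}
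=p_i(\varnothing)\,g_i(\varnothing;p). \tag{4}
$$

∎

## 4. The stability of the models

An equilibrium is *asymptotically stable* if, for each of its neighborhoods, all trajectories starting close enough to it stay in that neighborhood and converge to it.

Trajectories are taken to be maximally extended. The only general fact we use concerns their existence. A continuous vector field on an open set has a trajectory through each point, and a forward trajectory confined to a compact subset of that set is defined for all $t\ge0$ [13, Chapter II].

### 4.1. Arbitrary non-negative compatibilities

Fix a strictly consistent labeling $p^*$. Call a pair $(i,\lambda)$ *losing* if $\lambda\in\Lambda^+\setminus\{\lambda(i)\}$, and put

$$
D(p)=\sum_{(i,\lambda)\text{ losing}}|p_i(\lambda)| .
$$

The losing weights are affine functions of $p$ that vanish at $p^*$. They determine $p$, because the weights of each object sum to one over $\Lambda^+$. Hence $D(p)$ is a norm of $p-p^*$ on $\mathbb R^{nm}$.

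**Theorem 4.1.** *Let $m\ge2$, let $q$ be continuous near $K$ and non-negative on $K$, and let $p^*$ be strictly consistent. Then $p^*$ is an asymptotically stable equilibrium of both the standard and the normalized model. More precisely, there are $c,\delta>0$ such that every trajectory with $p^0\in\mathbb R^{nm}$ and $D(p^0)<\delta$ is defined for all $t\ge0$ and satisfies*

$$
D(p^t)\le e^{-ct}D(p^0). \tag{5}
$$

**Proof.** By Proposition 2.1, $\bar q_i(p^*)=q_i(\lambda(i);p^*)>0$, and this exceeds the support of every losing label, including the null one. So in both models $g_i(\lambda(i);p^*)=0$, while $g_i(\lambda;p^*)<0$ for every losing pair. As the losing weights vanish at $p^*$, it is an equilibrium.

By continuity, there are $c,\delta>0$ such that, on the compact ball $U=\{D\le\delta\}$, the system is defined and $g_i(\lambda;p)\le-c$ for every losing pair.

Let $D(p^0)<\delta$. If the trajectory lies in $U$ during $[0,t]$, then (3) and Lemma 3.1 give, for every losing pair,

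$$
|p_i^t(\lambda)|=|p_i^0(\lambda)|\exp\int_0^t g_i(\lambda;p^\tau)\,d\tau\ \le\ e^{-ct}\,|p_i^0(\lambda)| .
$$

Summing gives (5), and so $D(p^t)<\delta$. There can therefore be no first time at which $D(p^t)=\delta$. The trajectory stays in $U$, exists for all $t\ge0$, and satisfies (5). ∎

This proves Theorem 4.4 of Ref. [4], and with it the symmetric case [4, Theorem 4.3].

### 4.2. Comparison with earlier proofs

A proof by linearization differentiates the vector field, finds the spectrum, and invokes the theorem that sinks are asymptotically stable. The usual proof of that theorem builds an adapted norm, estimates the nonlinear remainder, and ends with a confinement step like the last paragraph above. Only that final step is needed here. The supports are never differentiated, and one argument serves both models.

The direct proofs first show that $K$ is invariant, and they depend on this, because the quantities they track do not measure distance from $p^*$ outside $K$. For example, $\sum_i(1-p_i(\lambda(i)))$ and $-\sum_i\log p_i(\lambda(i))$ take negative values arbitrarily close to $p^*$. The weights of the ordinary losing labels, and their ratios to $p_i(\lambda(i))$, vanish at every positive multiple of $p^*$. The null label supplies the missing coordinate. Its only cost is the line (4), a computation that the invariance proof already contains.

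Both facts that we bypassed can be recovered at once.

*Invariance.* By (3) and Lemma 3.1, every weight, including the null one, equals its initial value times a positive factor. Signs and zeros are preserved, so a trajectory that starts in $K$ remains in $K$.

*The spectrum.* Take the $nm$ losing weights as coordinates $z_k$. The system then reads $\dot z_k=z_kg_k(z)=g_k(0)z_k+o(|z|)$. Its differential at $p^*$ is diagonal, with the negative entries

$$
\frac{q_i(\lambda;p^*)-q_i(\lambda(i);p^*)}{s_i(p^*)},\qquad (i,\lambda)\text{ losing}. \tag{6}
$$

These are the eigenvalues found in Ref. [4, Eqs. (9) and (10)]. The values listed separately there, $-q_i(\lambda(i);p^*)$ and $-1$, belong to the null label. In Theorem 4.1, $c$ can be any positive number smaller than the least modulus in (6), with $\delta$ depending on $c$.

## 5. Discretizing the models

Euler's method with step $h>0$ replaces (3) by the map

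$$
E(p)_i(\lambda)=p_i(\lambda)\,\big(1+h\,g_i(\lambda;p)\big),\qquad\lambda\in\Lambda. \tag{7}
$$

The same proof applies, with induction in place of integration.

**Proposition 5.1.** *Under the hypotheses of Theorem 4.1, suppose that $0<h<2/\max_i q_i(\lambda(i);p^*)$ for the standard model, or $0<h<2$ for the normalized model. Then there are $\delta>0$ and $\theta\in(0,1)$ such that $D(p)\le\delta$ implies $D(E^k(p))\le\theta^kD(p)$ for all $k\ge0$.*

**Proof.** The last two equalities in (4) show that (7) also holds for $\lambda=\varnothing$. By (2) and (6), the condition on $h$ gives $-2<h\,g_i(\lambda;p^*)<0$ for every losing pair. By continuity, on some ball $\{D\le\delta\}$ we have $|1+h\,g_i(\lambda;p)|\le\theta<1$ for all these pairs. Thus $D(E(p))\le\theta D(p)$ on this ball, and the claim follows by induction. ∎

The normalized model with $h=1$ is the classical scheme of Ref. [1]. Proposition 5.1 therefore gives its local convergence [3], as well as the local attraction results of Ref. [4, Section 5]. For the larger step sizes allowed here, the iterates may have negative weights while converging to $p^*$.

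## 6. Conclusions

With non-negative supports, the normalization error of an object behaves as one more incorrect label. Near a strictly consistent labeling, the weights of the incorrect labels then form a complete system of coordinates, and each of them decays exponentially. This gives the stability theorem of Torsello and Pelillo for both of their models and for all small perturbations, with continuity of the supports in place of differentiability.
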